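\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathrm{E}\,}

\begin{document}

\title{\textbf{Cournot Incomes and the Approximate Core of a \\ Finite Economy with a Social Division of Labour}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study coalitional stability in a finite economy of consumer-producers who share one convex homothetic preference and have arbitrary compact home production sets. The numbers of agents and commodities are unrestricted, so the division of labour may be limited by the extent of the market. The Core can then be empty, and price-taking incomes can be arbitrarily unstable.

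Suppose that commodities are substitutes and that the efficient output is divided according to Cournot revenue shares. We show that a coalition with income share $s$ can multiply its income by at most $e^{H(s)} \leqslant 2$, where $H$ is the binary entropy. Small coalitions therefore gain almost nothing, and no rule of division improves on the resulting worst-case rate $s \log (1/s)$. If, in addition, scattering the population into many isolated villages costs little output, then every Core allocation has nearly the Cournot shares. The error bound is independent of the number of commodities, and these shares can remain far from the price-taking ones.

With complementary commodities no uniform bound on coalitional gains exists. Full specialisation restores one for implicitly additive preferences, including all CES preferences: some division holds every coalition to a factor $2$, and this constant is sharp.
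\end{abstract}

\begin{description}
\item[Keywords:] Consumer-producer; Extent of the market; Approximate Core; Cournot equilibrium; Core equivalence.
\item[JEL classification:] C71, D43, D51
\end{description}

\newpage

\section{The division of labour and the extent of the market}

\citet{Smith1776} held that the division of labour is limited by the extent of the market. \citet{Stigler1951} pointed out how poorly this fits with perfect competition: if the market is too small to support further specialists, then the existing ones have few rivals. The theory of consumer-producers \citep{YangNg1993} makes specialisation a matter of individual choice, and \citet{Gilles2018} gave it an Edgeworthian foundation. He proved that the Core coincides with the set of competitive equilibria, as in \citet{Aumann1964}, and that the size of a blocking coalition is immaterial, as in \citet{Schmeidler1972} and \citet{Vind1972}. He also introduced the Structured Core, in which only coalitions of full specialists may block. \citet{Basile2019} extend this analysis to collective goods.

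These results concern a continuum of agents and finitely many commodities. Every active profession then has infinitely many members, and an arbitrarily small coalition can copy the division of labour of the whole society. Smith's limit never binds. In this paper we ask what Edgeworthian bargaining predicts when it may bind. The population is finite, and there may be many more commodities than people.

Prices are a poor guide in such an economy. A competitive equilibrium need not exist, and the incomes that price-takers would earn can be improved upon by an arbitrarily large factor. We show that \emph{Cournot} incomes can take their place. Our agents have a common convex homothetic preference and produce without purchased inputs. Their production sets may differ and may be non-convex in any way.

The main result assumes that commodities are substitutes. Let each agent choose a production plan to maximise her share of total revenue, and divide the efficient output according to the equilibrium shares. Then a coalition holding a share $s$ of social income can multiply its income by at most
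\[
e^{H(s)} = s^{-s}(1-s)^{-(1-s)} \leqslant 2 .
\]
The bound holds for every number of agents and commodities. It tends to $1$ for small coalitions, even where every producer is a monopolist. We also construct Cobb--Douglas economies in which, under every division of income, some coalition with share at most $s$ gains a factor of almost $s^{-s}$. This determines the worst-case instability due to small coalitions to leading order.

Second, we prove an equivalence theorem for the same class of economies. If output per head is almost unaffected by scattering the population into many isolated villages, then all distributions that satisfy the entropy bound are almost equal. Among them are all Core distributions and all Cournot distributions. Thus contract is determinate once the extent of the market no longer matters. With a growing number of commodities, the common outcome need not be Walrasian.

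Third, we identify a role for full specialisation. For every CES preference with elasticity below one, coalitional gains can be unbounded. If each agent produces a single commodity, they can be held to the sharp factor $2$ at every elasticity.

\paragraph{Earlier work.}
The classical approach to finite non-convex economies is to convexify them \citep{ShapleyShubik1966,Starr1969,Anderson1978}. Its error bounds are informative when agents greatly outnumber commodities. The approximate Core theorems of \citet{Wooders1994} and \citet{KovalenkovWooders2003} require that small groups realise nearly all gains from cooperation and that agents have many close substitutes. The entropy bound needs none of these conditions. The hypothesis of our equivalence theorem is related to Wooders' condition and to the no-surplus condition of \citet{Ostroy1980}. In the classical limit theorems, the Core \citep{DebreuScarf1963} and Cournot equilibria \citep{GabszewiczVial1972,NovshekSonnenschein1978} agree because both approach Walrasian equilibria. We compare them directly.

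For general superadditive games with $n$ players, the best achievable factor grows like $\sqrt n$ \citep{Bachrach2018}. \citet{AnshelevichSekar2015} find approximately stable payments when agents are divided among projects with subadditive values. \citet{Bando2026} study the exact Core of a production game in which each worker takes one of two tasks. Assigning full specialists under Cobb--Douglas preferences is formally the Nash social welfare problem, with agents in the role of items \citep{ColeGkatzelis2018,FengLi2024}. That literature concerns the optimal assignment, whereas our question is how to pay the agents.

Two techniques are borrowed. Summing equilibrium conditions over unilateral deviations is standard in work on the price of anarchy \citep{Vetta2002,Roughgarden2015}, and our result on full specialisation uses the rounding scheme of \citet{ShmoysTardos1993}. The main new step is an inequality that accounts for the output a coalition withdraws from the market when it secedes (Lemma \ref{lem:key}).

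\subsection*{Outline of the paper}

Section 2 describes the economy. Section 3 defines Cournot distributions and states the entropy bound, the lower bound and the equivalence theorem. Section 4 shows that uniform bounds fail for complements and for heterogeneous tastes, and then treats full specialisation. The proofs are in the appendices.

\section{Finite economies of consumer-producers}

There is a finite set $A$ of agents and there are $\ell$ commodities. We write $e=(1,\ldots,1) \in \R^{\ell}$, and $x \gg 0$ if all coordinates of $x$ are positive. For $w \in \R^A$ and $S \subset A$ we put $w(S)=\sum_{a \in S} w_a$. Logarithms are natural.

\subsection{Consumer-producers with common tastes}

An \emph{economy} consists of a utility function $u$ and a production set $\mathcal P_a$ for each agent $a \in A$.

\begin{axiom} \label{ax:basic}
Every economy has the following properties.
\begin{enumerate}
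\item[\rm (i)] The function $u \colon \R^{\ell}_+ \to \R_+$ is continuous, non-decreasing, concave and homogeneous of degree one.
\item[\rm (ii)] Each $\mathcal P_a \subset \R^{\ell}_+$ is compact and contains $0$.
\item[\rm (iii)] There are plans $y_a \in \mathcal P_a$ with $u \left( \sum_{a \in A} y_a \right) > 0$.
\end{enumerate}
\end{axiom}
Part (ii) describes home production in the sense of \citet{Gilles2018}. It allows indivisible occupational choice, fixed learning costs, increasing returns to specialisation and joint production. One may also read $u$ as a constant returns technology, open to every coalition, that assembles the specialists' outputs into a final good. Intermediate inputs enter the model only in this way.

Since $u$ is homothetic, market clearing prices depend only on the aggregate supply $X$. If $u$ is differentiable and total expenditure is normalised to one, they are
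\[
p(X) = \nabla \log u(X), \qquad X \gg 0 .
\]

\begin{definition} \label{def:subs}
Commodities are \textbf{substitutes} if $u$ is twice continuously differentiable on the interior of $\R^{\ell}_+$ and $p(X') \leqslant p(X)$ whenever $X' \geqslant X \gg 0$.
\end{definition}
So additional supply raises no price while total expenditure is held fixed. This is the inverse form of weak gross substitutability.\footnote{Suppose that demand at unit income has a non-singular Jacobian with non-negative off-diagonal entries. This matrix is symmetric and negative definite, so its inverse, the Jacobian of $p$, has no positive entry.} It holds for Cobb--Douglas utility and for CES utility with elasticity $\sigma \geqslant 1$. It also holds for two-tier CES utility if the elasticity across nests is at least one and at most the elasticities within nests. The property is preserved under weighted geometric means of utility functions.

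\subsection{Coalitional gains and the Core}

The \emph{worth} of a coalition $S \subset A$ is
\[
v(S) = \max \left\{ \left. u \Big( \sum_{a \in S} y_a \Big) \ \right| \ y_a \in \mathcal P_a \mbox{ for all } a \in S \right\} .
\]
The function $u$ is superadditive, so the utilities that $S$ can provide to its members sum to at most $v(S)$. Every split of $v(S)$ is attained by handing out fractions of an optimal output vector. Also, $v(S \cup T) \geqslant v(S)+v(T)$ for disjoint $S$ and $T$.

The utilities at an efficient allocation are therefore described by a \emph{distribution}, that is, a vector $w \in \R^A_+$ with $w(A)=1$. Agent $a$ has real income $w_a v(A)$.

\begin{definition}
Under the distribution $w$, the coalition $S$ \textbf{gains at most the factor} $c$ if
\[
v(S) \leqslant c \, w(S) \, v(A) .
\]
The \textbf{Core} $\mathcal C$ is the set of distributions under which every coalition gains at most the factor $1$.
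\end{definition}
A coalition that gains at most the factor $c$ cannot block if organising its own trade uses up a fraction $1-1/c$ of its output.

The Core is empty in very simple cases. Let $u(x)=\sqrt{x_1x_2}$, and let each of three agents produce one unit of either commodity. Every pair is worth $1$, so the Core requires $v(A) \geqslant 3/2$. But $v(A)=\sqrt 2$.

\section{Cournot equilibria and the Core}

\paragraph{The Cournot game.}
Each agent chooses a plan and brings its output to the market. To have prices for unproduced commodities, we add a small outside supply $\varepsilon e$, a device familiar from strategic market games \citep{DubeyShubik1978}. In the game $\Gamma_{\varepsilon}$, with $\varepsilon>0$, agent $a$ chooses $y_a \in \mathcal P_a$ and receives
\[
R_a(y) = p \Big( \varepsilon e + \sum_{b \in A} y_b \Big) \cdot y_a .
\]
This is Cournot competition with total expenditure as the num\'eraire. The revenues sum to at most one.

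An \emph{equilibrium} of $\Gamma_{\varepsilon}$ is a random profile $y$ such that
\begin{equation} \label{eq:cce}
\Ex R_a(y) \geqslant \Ex R_a(z,y_{-a}) \qquad \mbox{for all } a \in A \mbox{ and } z \in \mathcal P_a .
\end{equation}
These are the coarse correlated equilibria, and they include all pure and mixed Nash equilibria. A game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium \citep{Glicksberg1952}. Hence equilibria exist whenever commodities are substitutes.

\begin{definition}
Let $r \in \R^A_+$ be a limit of expected revenue vectors of equilibria of $\Gamma_{\varepsilon}$ along a sequence $\varepsilon \to 0$. Then $w=r/r(A)$ is a \textbf{Cournot distribution}.
\end{definition}
Such limits exist by compactness, and Appendix \ref{app:main} shows that $r(A) \geqslant 1/2$. The game serves only to fix the shares. The output to be shared is the efficient one, which a Cournot equilibrium need not produce.

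\subsection{The size of blocking coalitions}

For $0 \leqslant s \leqslant 1$ let $H(s) = -s \log s-(1-s) \log (1-s)$, with $0 \log 0 = 0$. The \emph{Entropy Core} $\mathcal C^H$ is the set of distributions $w$ such that
\begin{equation} \label{eq:entropy}
v(S) \leqslant e^{H(w(S))} \, w(S) \, v(A) \qquad \mbox{for all } S \subset A .
\end{equation}
Clearly $\mathcal C \subset \mathcal C^H$.

\begin{theorem} \label{thm:main}
\textbf{\emph{(Entropy Bound)}} \\
Consider an economy that satisfies Axiom \ref{ax:basic} and in which commodities are substitutes. Then Cournot distributions exist, and each of them belongs to $\mathcal C^H$. In particular, under a Cournot distribution every coalition gains at most the factor $2$.
\end{theorem}
The proof is in Appendix \ref{app:main}.

In a continuum economy, an allocation that can be blocked can be blocked by a coalition of any size strictly between zero and one. Here size, measured by income, does matter. Since $H$ vanishes at both ends of the unit interval, only coalitions of intermediate size can gain substantially over Cournot incomes. The next theorem limits what any other rule of division can achieve.

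\begin{theorem} \label{thm:lower}
Let $0<s<1$ be rational and let $\eta>0$. There is an economy with Cobb--Douglas utility in which, for every distribution $w$, some coalition $S$ satisfies
\[
w(S) \leqslant s \qquad \mbox{and} \qquad v(S) \geqslant (1-\eta) \, s^{1-s} \, v(A) .
\]
\end{theorem}
The proof is in Appendix \ref{app:lower}.

Let $c(\delta)$ be the infimum of the numbers $c$ with the following property: every economy with substitutes has a distribution $w$ under which all coalitions with $w(S) \leqslant \delta$ gain at most the factor $c$. Combining the two theorems gives:

\begin{corollary}
For $0<\delta \leqslant 1/2$ we have $\delta^{-\delta} \leqslant c(\delta) \leqslant \delta^{-\delta}(1-\delta)^{-(1-\delta)}$. Hence
\[
c(\delta) = 1+\delta \log (1/\delta)+O(\delta) \qquad \mbox{as } \delta \to 0 .
\]
Moreover, $e^{1/e} \leqslant c(1) \leqslant 2$.
\end{corollary}
We do not determine the exact value of $c(1)$.

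When substitution is strong, a different num\'eraire gives a smaller constant by a simpler argument, also found in Appendix \ref{app:main}. This bound becomes useless as the elasticity approaches one.

\begin{proposition} \label{prop:sigma}
In the setting of Theorem \ref{thm:main}, let $\sigma>1$ and suppose that the gradient of $u^{1-1/\sigma}$ is non-increasing, as it is for CES utility with elasticity at least $\sigma$. Then there is a distribution $w$ under which each coalition $S$ gains at most the factor $(1+w(S))^{1/(\sigma-1)}$.
\end{proposition}

\subsection{Cournot--Core equivalence}

We next measure how much the extent of the market matters. Send each agent, independently and uniformly at random, to one of $m$ isolated villages $A_1,\ldots,A_m$. Each village arranges its own division of labour. The \emph{loss from scattering} is
\[
\gamma_m = 1-\frac{m \; \Ex \min_i v(A_i)}{v(A)} .
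\]
By superadditivity, $0 \leqslant \gamma_m \leqslant 1$. The loss is small if even the poorest village can be expected to produce nearly its proportional part of $v(A)$.

\begin{theorem} \label{thm:equiv}
\textbf{\emph{(Cournot--Core Equivalence)}} \\
Consider economies that satisfy Axiom \ref{ax:basic} and in which commodities are substitutes.
\begin{enumerate}
\item[\rm (a)] For all $w,w' \in \mathcal C^H$ and all integers $j \geqslant 1$ and $m \geqslant 2(j+1)$,
\[
\max_{T \subset A} |w(T)-w'(T)| \leqslant \frac{1}{4j}+(2j+1) \left( \gamma_m+H \Big( \frac{j+1}{m} \Big) \right) .
\]
In particular, this bounds the distance between any Core distribution and any Cournot distribution.
\item[\rm (b)] Take a sequence of such economies, with arbitrary agents, commodities and utility functions, along which $\gamma_m \to 0$ for each fixed $m$. Then the diameter of $\mathcal C^H$ in this distance tends to zero.
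\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:equiv}. The theorem does not assert that the exact Core is non-empty. The set $\mathcal C^H$, however, is never empty.

The hypothesis of (b) holds for the replicas of a fixed economy. Indeed, worth per replica converges by superadditivity, and each village contains nearly a fraction $1/m$ of every type with probability tending to one. The hypothesis also holds in economies for which the Walrasian prediction fails.

\begin{example} \label{ex:star} \rm
Let $u(x)=(x_1 \cdots x_{\ell})^{1/\ell}$ with $\ell \geqslant 2$. There are $\ell(\ell-1)$ ordinary agents, each able to produce one unit of any one commodity. There is also one master, who can produce $\ell^3$ units of any one commodity. A large indivisible item plays the same role in \citet{ColeGkatzelis2018}.

A coalition of $n$ ordinary agents is worth between $\lfloor n/\ell \rfloor$ and $n/\ell$. Together with the master it is worth at most
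\[
g(n) = \ell^{3/\ell} \left( \frac{n}{\ell-1} \right)^{1-1/\ell} ,
\]
with equality for the grand coalition. So $v(A)=\ell^{1+2/\ell}$. By the law of large numbers, $\gamma_m \to 0$ for each $m$ as $\ell \to \infty$.

Let the master supply one commodity, and let $\ell$ ordinary agents supply each of the others. This is a pure equilibrium of every $\Gamma_{\varepsilon}$. Its Cournot distribution gives $1/\ell$ to the master and $1/\ell^2$ to each ordinary agent. The latter's real income equals $g'(\ell(\ell-1))$ and is at least $1/\ell$. Since $g$ is concave, this distribution lies in the exact Core.

At any non-zero price vector in $\R^{\ell}_+$, by contrast, the master's maximal income is $\ell^3$ times that of an ordinary agent. Her price-taking share is thus at least $\ell/(\ell+1)$, while her share tends to zero throughout $\mathcal C^H$. Under price-taking shares, the ordinary agents gain a factor of order $\ell$ by seceding.
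\end{example}

\section{The Core under full specialisation}

\subsection{Complements and heterogeneous tastes}

Neither substitutability nor the common utility function can simply be dropped from Theorem \ref{thm:main}. Call an economy \emph{fully specialised} if every plan of every agent has at most one positive coordinate.

\begin{theorem} \label{thm:neg}
Let $c>1$ be arbitrary.
\begin{enumerate}
\item[\rm (a)] For each $0<\sigma<1$ there is an economy with CES utility of elasticity $\sigma$ in which, under every distribution, some coalition gains more than the factor $c$.
\item[\rm (b)] The same conclusion holds for a fully specialised economy in which $u$ is a sum of Cobb--Douglas functions.
\item[\rm (c)] Suppose that agents may have different Cobb--Douglas utility functions, each homogeneous of degree one. Then there is a three-agent economy in which, at every feasible allocation, some pair can on its own give each member more than $c$ times her utility.
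\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:neg}.

\subsection{An approximate Structured Core}

In the Structured Core of \citet{Gilles2018}, blocking coalitions must consist of full specialists. Its natural finite counterpart is the Core of the fully specialised economy obtained by deleting all other plans.\footnote{We do not require a blocking coalition to practise all $\ell$ professions, and we restrict the grand coalition to full specialisation as well. Both choices make stability harder to achieve.} In a finite economy this restriction has real force, for it removes the instability in Theorem \ref{thm:neg}(a).

\begin{definition}
The function $u$ is \textbf{implicitly additive} if there are concave non-decreasing functions $g_k \colon \R_+ \to [-\infty,\infty)$ such that $u(x) \geqslant 1$ if and only if $\sum_{k=1}^{\ell} g_k(x_k) \geqslant 0$.
\end{definition}
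This class contains the aggregators of \citet{Kimball1995} and all CES functions, including the linear, Cobb--Douglas and Leontief cases.

\begin{theorem} \label{thm:structured}
\textbf{\emph{(Approximate Structured Core)}} \\
Consider a fully specialised economy that satisfies Axiom \ref{ax:basic} and has implicitly additive utility. For each $0<\delta \leqslant 1$ there is a distribution under which every coalition with $v(S) \leqslant \delta \, v(A)$ gains at most the factor $1+\delta$. In particular, some distribution holds all coalitions to the factor $2$.

Whenever $1/\delta$ is an integer, the factor $1+\delta$ is the best possible for this class of economies.
\end{theorem}
The proof is in Appendix \ref{app:structured}. Here size is measured by worth, and the distribution may depend on $\delta$. The Leontief case can also be derived from the rounding theorem of \citet{BezakovaDani2005}. Theorem \ref{thm:neg}(b) shows that full specialisation alone gives no bound.

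\newpage
\newpage
\appendix

\section*{Appendices: Proofs}

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:sigma}} \label{app:main}

By Axiom \ref{ax:basic}, $u(X)>0$ for all $X \gg 0$. Put $M(X)=-\nabla^2 \log u(X)$. This symmetric matrix is positive semidefinite because $\log u$ is concave. Its entries are non-negative because commodities are substitutes. Homogeneity gives, for $\lambda>0$,
\begin{equation} \label{eq:euler}
p(\lambda X)=p(X)/\lambda , \qquad p(X) \cdot X=1 , \qquad M(X)X=p(X) .
\end{equation}
Concavity and homogeneity together give
\begin{equation} \label{eq:support}
u(Y) \leqslant u(X) \; p(X) \cdot Y \qquad \mbox{for all } Y \geqslant 0 .
\end{equation}

In the next lemma, $Y$ is the new output of a coalition, $B$ is the output it withdraws, and $G$ is the remaining supply. Prices are taken at $Y+G+B$, where the equilibrium conditions can be used. Utility is taken at $Y+G$, which is feasible.

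\begin{lemma} \label{lem:key}
Let $Y,B \geqslant 0$ and $G \gg 0$, with $u(Y)>0$. Put
\[
\alpha=p(Y+G+B) \cdot Y , \qquad \mu=p(Y+G+B) \cdot (Y+G) .
\]
Then $\alpha>0$ and
\[
\log \frac{u(Y+G)}{u(Y)} \geqslant \mu \log \frac{\mu}{\alpha} .
\]
\end{lemma}
\begin{proof}
For $\tau \geqslant 0$ let $Y_{\tau}=\exp(\tau) Y$, and evaluate $p$ and $M$ at $Y_{\tau}+G+B$. Define the following functions of $\tau$:
\[
\alpha=p \cdot Y_{\tau} , \qquad \beta=p \cdot G , \qquad \mu=\alpha+\beta=1-p \cdot B , \qquad t=\alpha/\mu .
\]
At $\tau=0$, $\alpha$ and $\mu$ are the numbers in the statement. By (\ref{eq:support}),
\[
1 \geqslant \mu \geqslant \alpha \geqslant \frac{u(Y)}{u \big( Y+\exp(-\tau)(G+B) \big)} > 0 .
\]
Hence $0<t \leqslant 1$, and $J=\mu \log (\mu/\alpha)$ tends to $0$ as $\tau \to \infty$.

Consider the non-negative quantities
\[
c_1=Y_{\tau}^{\top}MG , \qquad c_2=Y_{\tau}^{\top}MB , \qquad c_3=G^{\top}MB .
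\]
By (\ref{eq:euler}), $Y_{\tau}^{\top}MY_{\tau}=\alpha-c_1-c_2$ and $G^{\top}MG=\beta-c_1-c_3$. Apply positive semidefiniteness of $M$ to the vector $(1-t)Y_{\tau}-tG$. Since $(1-t)\alpha=t\beta$, this gives
\begin{align*}
0 & \leqslant (1-t)^2(\alpha-c_1-c_2)-2t(1-t)c_1+t^2(\beta-c_1-c_3) \\
& = t\beta-c_1-(1-t)^2c_2-t^2c_3 .
\end{align*}
Therefore
\begin{equation} \label{eq:psd}
c_1+(1-t)^2c_2 \leqslant t\beta .
\end{equation}

The derivative of $p$ with respect to $\tau$ is $-MY_{\tau}$. So $\beta'=-c_1$, $\mu'=c_2$ and $\alpha'=c_1+c_2$. It follows that
\[
J' = c_2(1-\log t)-\frac{c_1+c_2}{t} = -\frac{c_1+(1-t+t \log t)\,c_2}{t} .
\]
From $\log t \leqslant t-1$ we get $1-t+t \log t \leqslant (1-t)^2$. By (\ref{eq:psd}), substitutability and (\ref{eq:euler}), in that order,
\[
-J' \leqslant \beta \leqslant p(Y_{\tau}+G) \cdot G = -\frac{d}{d\tau} \log u \big( Y+\exp(-\tau)G \big) .
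\]
Integrating over $[0,\infty)$ and using the continuity of $u$ at $Y$, we obtain $J(0) \leqslant \log u(Y+G)-\log u(Y)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Define
\[
f(s)=\left( \frac{s}{1-s} \right)^{1-s} \mbox{ for } 0 \leqslant s \leqslant \tfrac12 , \qquad f(s)=1 \mbox{ for } \tfrac12 \leqslant s \leqslant 1 .
\]
This function is continuous and non-decreasing, and $f(s)<1$ for $s<1/2$. For $0<s<1$ we have $s e^{H(s)}=(s/(1-s))^{1-s}$. Hence $f(s) \leqslant s e^{H(s)}$ on $[0,1]$.

Let $V_{\varepsilon}$ be the maximum of $u(\varepsilon e+\sum_a y_a)$ over all profiles. By compactness, $V_{\varepsilon} \to v(A)$ as $\varepsilon \to 0$. Let $y$ be an equilibrium of $\Gamma_{\varepsilon}$, with expected revenue vector $r^{\varepsilon}$. We claim that
\begin{equation} \label{eq:eps}
v(S) \leqslant f \big( r^{\varepsilon}(S) \big) \, V_{\varepsilon} \qquad \mbox{for all } S \subset A .
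\end{equation}
Write $s=r^{\varepsilon}(S)$. We may assume that $v(S)>0$ and $s<1/2$. Fix optimal plans $z_a$, $a \in S$, for the coalition $S$, and apply Lemma \ref{lem:key} to
\begin{equation} \label{eq:YBG}
Y=\sum_{a \in S} z_a , \qquad B=\sum_{a \in S} y_a , \qquad G=\varepsilon e+\sum_{a \notin S} y_a .
\end{equation}
The vectors $B$ and $G$ are random, and so are $\alpha$ and $\mu$.

For each $a \in S$ we have $Y+G+B \geqslant \varepsilon e+z_a+\sum_{b \neq a} y_b$. Substitutability therefore gives
\[
\alpha \leqslant \sum_{a \in S} R_a(z_a,y_{-a}) , \qquad 1-\mu = p(Y+G+B) \cdot B \leqslant p(G+B) \cdot B = \sum_{a \in S} R_a(y) .
\]
Taking expectations and using (\ref{eq:cce}), we get $0<\Ex \alpha \leqslant s$ and $\Ex \mu \geqslant 1-s$.

The vector $Y+G$ uses one plan of each agent, so $u(Y+G) \leqslant V_{\varepsilon}$. The function $(\mu,\alpha) \mapsto \mu \log (\mu/\alpha)$ is jointly convex. Lemma \ref{lem:key} and Jensen's inequality now yield
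\[
\log \frac{V_{\varepsilon}}{v(S)} \geqslant (\Ex \mu) \log \frac{\Ex \mu}{\Ex \alpha} \geqslant (1-s) \log \frac{1-s}{s} .
\]
This is (\ref{eq:eps}).

If $r^{\varepsilon} \to r$ along a sequence $\varepsilon \to 0$, then $v(S) \leqslant f(r(S)) \, v(A)$ for all $S$. The case $S=A$ shows that $r(A) \geqslant 1/2$, so $w=r/r(A)$ is well defined. Since $r(A) \leqslant 1$, we have $w \geqslant r$. Thus $v(S) \leqslant f(w(S)) \, v(A)$, which implies (\ref{eq:entropy}). Finally, $H \leqslant \log 2$. This proves the theorem.

\subsection{Proof of Proposition \ref{prop:sigma}}

Scale $u$ so that $v(A)=1$, and put $\rho=1-1/\sigma$. The price map $q=u^{\rho}p=\nabla (u^{\rho})/\rho$ is non-increasing and satisfies $q(X) \cdot X=u(X)^{\rho}$. Replace $p$ by $q$ in $\Gamma_{\varepsilon}$, and take an equilibrium with expected revenues $r^{\varepsilon}$. Then $r^{\varepsilon}(A) \leqslant V_{\varepsilon}^{\rho}$.

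For a coalition $S$ use the notation (\ref{eq:YBG}), and put $Z=Y+G+B$ and $\alpha=q(Z) \cdot Y$. As above, $\Ex \alpha \leqslant r^{\varepsilon}(S)$. Moreover,
\[
u(Z)^{\rho}=\alpha+q(Z) \cdot (G+B) \leqslant \alpha+u(G+B)^{\rho} \leqslant \alpha+V_{\varepsilon}^{\rho} .
\]
By (\ref{eq:support}),
\[
v(S) \leqslant \alpha \, u(Z)^{1-\rho} \leqslant \alpha \left( \alpha+V_{\varepsilon}^{\rho} \right)^{1/(\sigma-1)} .
\]
Choose a realisation with $\alpha \leqslant r^{\varepsilon}(S)$, and pass to a limit $r$ as $\varepsilon \to 0$. Then $r(A) \leqslant 1$ and $v(S) \leqslant r(S)(1+r(S))^{1/(\sigma-1)}$ for all $S$. Any distribution $w \geqslant r$ has the stated property.

\section{Proof of Theorem \ref{thm:lower}} \label{app:lower}

We begin with a device that is used again in Appendix \ref{app:neg}. Let $I=\{1,\ldots,N\}$ be a set of \emph{projects}, and let the agents be certain non-empty subsets of $I$. Apart from $0$, agent $a$ has one plan for each $i \in a$, called her plan $i$. Put $S_i=\{ a \in A \mid i \in a \}$ and suppose that these sets are non-empty. A profile \emph{completes} project $i$ if every member of $S_i$ executes her plan $i$.

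For each map $\varphi \colon I \to A$ with $\varphi(i) \in S_i$ for all $i$, introduce a \emph{key commodity}. Fix $K>0$. Plan $i$ of agent $a$ yields $K$ units of the key $\varphi$ if $\varphi(i)=a$, and none otherwise.

\begin{lemma} \label{lem:keys}
If all members of $S_i$ execute plan $i$, they produce exactly $K$ units of every key. No profile yields more than $NK$ units of any key. A profile that yields a positive amount of every key completes some project.
\end{lemma}
\begin{proof}
The supply of $\varphi$ is $K$ times the number of projects $i$ for which agent $\varphi(i)$ executes plan $i$. This gives the first two assertions. If no project is completed, choose each $\varphi(i)$ to be a member of $S_i$ who does not execute plan $i$. This key is not produced.
\end{proof}

Now write $s=m/N$ with $m \geqslant 2$, and let the agents be all $m$-element subsets of $I$. Use keys with $K=1$. In addition, introduce a \emph{main commodity} for each $(m-1)$-element subset $B$ of $I$. Fix $\tau>0$ and $0<\kappa<1$. Besides keys, plan $i$ of agent $a$ yields one unit of the main commodity $a \setminus \{i\}$ and $\tau$ units of every other main commodity $B \subset a$. Let $u=u_1^{1-\kappa}u_2^{\kappa}$, where $u_1$ is the geometric mean of the main commodities and $u_2$ is that of the keys.

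When $S_i$ completes project $i$ on its own, it obtains one unit of each key, one unit of each $B$ with $i \notin B$, and $(N-m+1)\tau$ units of each $B$ with $i \in B$. The resulting utility $u_0>0$ does not depend on $i$, and $v(S_i) \geqslant u_0$.

By Lemma \ref{lem:keys}, an optimal profile of the grand coalition completes some project $i$. An agent outside $S_i$ produces at most $1+m\tau$ units of main commodities in total, and only commodities $B$ with $i \notin B$. So the supplies of those with $i \in B$ are as before. There are $\binom{N-1}{m}$ agents outside $S_i$, and there are $\binom{N-1}{m-1}$ commodities with $i \notin B$. The average supply of the latter is thus at most
\[
1+\frac{N-m}{m}(1+m\tau) \leqslant \frac{1+m\tau}{s} .
\]
They form a fraction $1-s+1/N$ of all main commodities. By the inequality of arithmetic and geometric means,
\[
\frac{v(A)}{u_0} \leqslant N^{\kappa} \left( \frac{1+m\tau}{s} \right)^{1-s+1/N} .
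\]
Keeping $m/N=s$, take first $N$ large and then $\tau$ and $\kappa$ small. This gives $v(S_i) \geqslant u_0 \geqslant (1-\eta)s^{1-s}v(A)$ for all $i$.

Finally, every distribution satisfies $\sum_i w(S_i)=m$. So $w(S_i) \leqslant s$ for some $i$, which proves the theorem.

\section{Proof of Theorem \ref{thm:equiv}} \label{app:equiv}

Substitutability implies that
\begin{equation} \label{eq:logsub}
u(Y+Y') \, u(Y+Y'') \geqslant u(Y) \, u(Y+Y'+Y'') \qquad \mbox{for all } Y,Y',Y'' \geqslant 0 .
\end{equation}
For $Y \gg 0$, integrate $p(Y+tY') \cdot Y' \geqslant p(Y+Y''+tY') \cdot Y'$ over $0 \leqslant t \leqslant 1$. The general case follows by continuity.

Scale $u$ so that $v(A)=1$. Fix $T \subset A$ and put $\delta=(j+1)/m \leqslant 1/2$. For a realisation of the villages let $\xi=\min_i v(A_i)$, so that $\xi \leqslant 1/m$. Define
\[
D=A_1 \cup \cdots \cup A_j , \qquad S=D \cup (A_{j+1} \cap T) , \qquad S'=D \cup (A_{j+1} \setminus T) .
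\]
Let $Y$ be an optimal output of $D$. Split an optimal output of $A_{j+1}$ into the part $Y'$ produced by members of $T$ and the remainder $Y''$. By superadditivity, $u(Y) \geqslant j\xi$ and $u(Y+Y'+Y'') \geqslant (j+1)\xi$. Together with (\ref{eq:logsub}), this gives
\[
v(S) \geqslant j\xi , \qquad v(S') \geqslant j\xi , \qquad v(S)\,v(S') \geqslant j(j+1)\xi^2 .
\]
Put $x=\min \{ v(S),(j+1)\xi \}$ and $x'=\min \{ v(S'),(j+1)\xi \}$. These three inequalities show that $xx' \geqslant j(j+1)\xi^2$, whether or not a truncation occurs. Hence
\[
x+x' \geqslant 2\sqrt{j(j+1)} \; \xi \geqslant \Big( 2j+1-\frac{1}{4j} \Big) \xi .
\]

Next, $w(S) \geqslant e^{-H(\delta)}x$. If $w(S) \geqslant \delta$, this holds because $x \leqslant \delta$. Otherwise it follows from (\ref{eq:entropy}), since $H$ is increasing on $[0,1/2]$. In the same way, $w'(S') \geqslant e^{-H(\delta)}x'$.

Add these two inequalities and take expectations. We have
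\[
\Ex w(S)=\frac{j+w(T)}{m} , \qquad \Ex w'(S')=\frac{j+1-w'(T)}{m} , \qquad \Ex \xi=\frac{1-\gamma_m}{m} .
\]
Therefore
\begin{align*}
2j+1+w(T)-w'(T) & \geqslant e^{-H(\delta)}(1-\gamma_m) \Big( 2j+1-\frac{1}{4j} \Big) \\
& \geqslant (2j+1) \big( 1-\gamma_m-H(\delta) \big)-\frac{1}{4j} .
\end{align*}
This bounds $w'(T)-w(T)$ as required, and the roles of $w$ and $w'$ are symmetric. The last assertion of (a) follows from Theorem \ref{thm:main} and $\mathcal C \subset \mathcal C^H$.

For (b), take the upper limit in (a) along the sequence. Then let $m \to \infty$, and finally let $j \to \infty$.

\section{Proof of Theorem \ref{thm:neg}} \label{app:neg}

Parts (a) and (b) use the projects of Appendix \ref{app:lower}, with $N>2c$. In both, each agent belongs to at most two of the coalitions $S_i$. So every distribution has $w(S_i) \leqslant 2/N$ for some $i$.

\subsection{Proof of Theorem \ref{thm:neg}(a)}

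The agents are the subsets of $I$ with one or two elements. The commodities are the keys and one further commodity for each $i \in I$. Besides keys, plan $i$ of agent $\{i\}$ yields one unit of commodity $i$, and plan $i$ of agent $\{i,j\}$ yields $K$ units of commodity $j$. Let $u(x)=( \sum_k x_k^{\rho} )^{1/\rho}$ with $\rho=1-1/\sigma<0$, where the sum runs over all commodities. Then $u(x) \leqslant \min_k x_k$.

By completing project $i$, the coalition $S_i$ obtains one unit of commodity $i$ and $K$ units of every other commodity. The resulting utility tends to $1$ as $K \to \infty$.

By Lemma \ref{lem:keys}, any profile with positive utility completes some project $i$. No agent $\{i,j\}$ then executes plan $j$, so the supply of commodity $i$ is one unit. Hence $v(A) \leqslant 1$. For large $K$, a coalition $S_i$ with $w(S_i) \leqslant 2/N$ gains more than the factor $c$.

\subsection{Proof of Theorem \ref{thm:neg}(b)}

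The agents are the two-element subsets of $I$. The commodities are the ordered pairs $(i,j)$ with $i \neq j$, and there are no keys. Plan $i$ of agent $\{i,j\}$ yields one unit of $(i,j)$. Let
\[
u(x)=\sum_{i \in I} \prod_{j \neq i} x_{ij}^{1/(N-1)} .
\]
The $i$-th term equals $1$ if project $i$ is completed and $0$ otherwise. Any two projects share an agent, so at most one can be completed. Thus $v(A)=v(S_i)=1$ for all $i$, and the conclusion follows.

\subsection{Proof of Theorem \ref{thm:neg}(c)}

We build the roommates cycle of \citet{GaleShapley1962} into an economy. The agents are the integers modulo $3$. Agent $a$ has two non-zero plans, $a^+$ and $a^-$. Put
\[
F_a=\{ a^+,(a+1)^- \} .
\]
A profile can execute both plans of $F_a$ for at most one $a$.

Agent $a$ values four commodities that nobody else values, and her utility is their geometric mean. They are indexed by the pairs $(y,z) \in F_a \times F_{a-1}$. Plan $y$ yields $K$ units of the commodity $(y,z)$, plan $z$ yields one unit, and no other plan yields any. Agent $a$ can therefore have positive utility only if all of $F_a$ or all of $F_{a-1}$ is executed.

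By executing $F_a$, the pair $\{a,a+1\}$ can give at least $K$ to agent $a$ and at least $1$ to agent $a+1$. If a profile fully executes no $F_a$, all utilities are zero and the claim follows.

Suppose that it executes $F_a$. Then agent $a+2$ has utility $0$. Plan $(a+1)^+$ is not executed, so two of the four commodities of agent $a+1$ have supply one. The other two have supply at most $K+1$. Her utility is thus at most $\sqrt{K+1}$. The pair $\{a+1,a+2\}$ can secure utilities $K$ and $1$. It remains to choose $K$ with $K>c\sqrt{K+1}$.

\section{Proof of Theorem \ref{thm:structured}} \label{app:structured}

Put $\theta=\delta \, v(A)$ and $\mathcal S=\{ S \subset A \mid 0<v(S) \leqslant \theta \}$. Consider weights $\lambda_S \geqslant 0$, $S \in \mathcal S$, with $\sum_{S \ni a} \lambda_S \leqslant 1$ for every agent $a$. We show that
\begin{equation} \label{eq:packing}
W = \sum_{S \in \mathcal S} \lambda_S \, v(S) \leqslant v(A)+\theta .
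\end{equation}
Linear programming duality then provides $x \in \R^A_+$ with $x(A) \leqslant (1+\delta)v(A)$ and $x(S) \geqslant v(S)$ for all $S \in \mathcal S$. Any distribution $w \geqslant x/((1+\delta)v(A))$ has the required property.

To prove (\ref{eq:packing}), we may assume that $t=W-\theta>0$. Discard the coalitions of weight zero. For each remaining $S$, fix optimal plans with total output $Y^S$, and put
\[
Z^S=Y^S/v(S) , \qquad \pi_S=\lambda_S \, v(S)/W .
\]
Then $\pi$ is a probability vector. Since $u(Z^S)=1$, we have $\sum_k g_k(Z^S_k) \geqslant 0$.

A \emph{job} for commodity $k$ is a pair $i=(S,a)$ such that agent $a \in S$ produces a quantity $q_i>0$ of $k$ in the plan of $S$. Its \emph{mass} is $\lambda_S$, and we write $z_i=Z^S_k>0$. We construct a random assignment of jobs to agents.

\paragraph{Slots.}
Fix a commodity $k$. For $d \geqslant 0$, give each of its jobs the \emph{load}
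\[
b_i(d)=\frac{q_i}{\max \{ z_i,d \}} \leqslant v(S) \leqslant \theta .
\]
Following \citet{ShmoysTardos1993}, line up the jobs in order of decreasing load and cut their total mass into consecutive \emph{slots} of mass one. The last slot may have smaller mass, and a job may be split between two slots. Let $L(d)$ be the sum, over all slots except the first, of the largest load in the slot.

The largest load in slot $j$ equals
\[
\min \big\{ b \geqslant 0 \ \big| \ \mbox{the jobs with } b_i(d)>b \mbox{ have total mass at most } j-1 \big\} .
\]
This is a continuous function of the loads. Hence $L$ is continuous on $[0,\infty)$, and $L(d) \to 0$ as $d \to \infty$. If $L(0) \leqslant t$, set $d_k=0$. Otherwise choose $d_k>0$ with $L(d_k)=t$. From now on, use the loads $b_i=b_i(d_k)$ and the corresponding slots. Do this for every commodity.

\paragraph{The random assignment.}
The masses define a fractional matching between agents and slots, with one edge for each piece of a job. The bipartite matching polytope is integral. So there is a random matching in which each job $(S,a)$ is selected with probability $\lambda_S$ and each slot of mass one is always filled. Every agent receives at most one job. Let $X$ be the total output of the selected jobs.

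Fix $k$ again, and let $\Lambda$ be the total load of its selected jobs. The job in each slot other than the last has a load at least as large as any in the next slot. This gives the first of the bounds
\[
L(d_k) \leqslant \Lambda \leqslant L(d_k)+\theta .
\]
The second holds because each slot holds at most one job and the first slot contributes at most $\theta$. By the choice of $d_k$, it follows that $\Lambda \leqslant W$ and $d_k \Lambda \geqslant d_k t$. Summing over the selected jobs for $k$, we obtain
\begin{equation} \label{eq:supply}
\frac{X_k}{t} = \frac{d_k \Lambda}{t}+\sum_i \frac{b_i}{t}(z_i-d_k)^+ \geqslant d_k+\sum_i \frac{b_i}{W}(z_i-d_k)^+ .
\end{equation}

\paragraph{Comparison with the coalitions.}
Given the matching, define a random variable $\zeta$ as follows. For each selected job $i$ for $k$, it takes the value $\max \{ z_i,d_k \}$ with probability $b_i/W$. With the remaining probability it equals $d_k$. This is possible because $\Lambda \leqslant W$. The conditional mean of $\zeta$ is the right-hand side of (\ref{eq:supply}).

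For $z>d_k$, the unconditional probability that $\zeta=z$ is
\[
\sum_{S \colon Z^S_k=z} \frac{\lambda_S}{W} \cdot \frac{Y^S_k}{z} = \sum_{S \colon Z^S_k=z} \pi_S .
\]
So $\zeta$ is distributed as $\max \{ Z^S_k,d_k \}$ with $S$ drawn from $\pi$. Since $g_k$ is concave and non-decreasing, (\ref{eq:supply}) and Jensen's inequality give
\[
\Ex g_k(X_k/t) \geqslant \Ex g_k(\zeta) \geqslant \sum_S \pi_S \, g_k(Z^S_k) .
\]
Summing over $k$ yields $\Ex \sum_k g_k(X_k/t) \geqslant 0$. Some realisation therefore satisfies $u(X) \geqslant t$. Thus $v(A) \geqslant W-\theta$, which is (\ref{eq:packing}).

\paragraph{Sharpness.}
Let $\delta=1/m$ for an integer $m \geqslant 1$, and let $u(x)=\min_k x_k$. Take $n=(m+1)\ell-1$ agents, each able to produce one unit of any one commodity. Then $v(A)=m$, and every coalition of $\ell$ agents is worth $1=\delta \, v(A)$. Under any distribution, the $\ell$ poorest agents hold a share of at most $\ell/n$. So no factor below $n/(m\ell)$ can be achieved, and this ratio tends to $1+\delta$ as $\ell \to \infty$. This completes the proof of Theorem \ref{thm:structured}.

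\end{document}
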